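# Heterogeneity Meets the Sigmoid: Sharp Dimension Laws for Reward-Cyclic Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-cyclic preference models add $d$ cyclic planes to a scalar reward and pass the sum through a sigmoid. We determine how large $d$ must be to fit a heterogeneous population of individually transitive annotators. If annotators use $L\ge4$ rating levels, the worst-case excess cross-entropy of the best such model has order $\min\{1,(\log\log L/\log d)^2\}$. On a five-point scale, excess loss $\varepsilon$ therefore takes dimension $\exp(\Theta(1/\sqrt\varepsilon))$. Even when the two compared responses are sampled independently, the worst-case loss decays more slowly than every power of $d$. The sigmoid is the cause: the same scores, read directly as probability margins, need only dimension $\Theta(1/\varepsilon)$ on a five-point scale. For arbitrary mixtures of rankings, we also show that the largest possible $n$-th singular value of the margin operator has order $(\log n)/n$. This gives the optimal squared error $\Theta(\log^2d/d)$ for independent pairs, and a Nash alignment guarantee that depends on neither the number of responses nor the number of annotators.

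## 1. Introduction

Pooled human preferences can be cyclic even when each annotator is consistent. The Bradley–Terry (BT) model (Bradley & Terry, 1952) cannot express such cycles. The General Preference Model (GPM) of Zhang et al. (2025) uses a skew-symmetric form on response embeddings instead. The Hybrid Reward-Cyclic (HRC) model of Huang et al. (2026) adds an explicit scalar reward to that form, so that a dominant response can sit above a cycle.

These models are attractive when the number $d$ of cyclic planes is small, and Huang et al. use $d\in\{1,2\}$. The expressiveness theorem of Zhang et al., however, takes $d$ as large as the number of responses. This leaves a basic question open: *how many cyclic planes does a population need?*

The answer depends on where the decomposition is made. Pooling annotators averages their probabilities, whereas GPM and HRC impose low rank on the logit of the average. We show that taking the logit can raise the required dimension exponentially.

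| Link and loss | Arbitrary pairs | Independent pairs |
|---|---|---|
| Sigmoid, cross-entropy | $\min\{1,(\log\log L/\log d)^2\}$ | at least $e^{-C\sqrt{\log d}}$ |
| Linear, cross-entropy, fixed $L$ | $1/d$ | $1/d$ |
| Linear, squared error | $\min\{1,\log^2L/d\}$ | $\log^2(\min\{L,d\})/d$ |

*Table 1. Worst-case approximation error with $d$ cyclic planes and $L\ge4$ rating levels. Every entry except the upper right one is tight up to constants.*

The paper makes three contributions.

- We find the **exact approximation rate of GPM and HRC** under their training loss, and rule out a power law even for independent pairs (Section 4).
- We show that **decomposing the probability margin** is exponentially more efficient, and find its exact rates (Section 5).
- We determine the **extremal spectrum of mixtures of rankings**, and derive an alignment guarantee from it (Sections 5.2 and 5.3).

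## 2. Related Work

### 2.1. Preference Embeddings in Alignment

Scores with a transitive part and a low-rank cyclic part appear in Chen & Joachims (2016) and Balduzzi et al. (2018). The underlying decomposition is developed by Jiang et al. (2011) and Balduzzi et al. (2019). Skew-symmetric bilinear utility goes back to Fishburn (1982), and Rajkumar & Agarwal (2016) study low-rank preferences under general links. Rajkumar et al. (2021) bound the dimension needed to reproduce the signs of a tournament.

Siththaranjan et al. (2024) and Dong et al. (2026) analyze what a scalar reward loses under heterogeneous feedback. Game-theoretic alignment (Munos et al., 2024; Wu et al., 2025) works directly with preference probabilities. To our knowledge, the rate at which cyclic embeddings approximate those probabilities has not been determined before.

### 2.2. Low-Rank Approximation

Our upper bounds use the logarithmic factorization norm of a linear order (Kwapień & Pełczyński, 1970). They also use the standard combination of entrywise polynomials and random projection (Lee & Shraibman, 2009; Alon et al., 2013).

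Our sigmoid lower bounds adapt the reduction from matrices to polynomials of Razborov (2003), Sherstov (2011), and Lee & Zhang (2010). Hilbert matrices were used to bound the discrepancy of order comparisons by Srinivasan & Yehudayoff (2023).

Alon (2002) realizes every $n$-vertex tournament by rankings with margins of order $n^{-1/2}$, which is the scale corresponding to singular values $1/n$. We gain the remaining logarithm with a construction inspired by conditional disclosure of secrets (Gertner et al., 2000) and randomized encodings (Ishai & Kushilevitz, 2000).

## 3. Preliminaries

Fix a prompt and a finite response set $\mathcal Y$. The symbols $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 3.1. Annotator Populations

An *annotator with $L$ levels* has a rating $u:\mathcal Y\to\{1,\dots,L\}$. The annotator prefers the response with the higher rating and breaks ties by a fair coin. A *population* is a distribution over ratings. Its margin and preference probability are
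$$M(y,y')=\mathbb E_u\operatorname{sgn}(u(y)-u(y')),\qquad P=\tfrac12(1+M).$$
Taking $L=|\mathcal Y|$ covers all mixtures of rankings, and hence all mixtures of BT models.

A *design* is a distribution $\nu$ on ordered pairs of responses. It is *independent* if $\nu=\mu\times\mu$ for a reference policy $\mu$.

### 3.2. Preference Models

Let $\mathcal H_d$ be the set of reward-cyclic scores
$$S(y,y')=r(y)-r(y')+\mathbf v(y)^\top W\mathbf v(y'),\qquad \mathbf v(y)\in\mathbb R^{2d},\quad W^\top=-W.$$
Every such score has rank at most $2d+2$. Conversely, every skew-symmetric matrix of rank at most $2d$ has this form with $r=0$, which is the GPM case.

The *sigmoid link* predicts $Q=\sigma(S)$, and the *linear link* predicts $Q=(1+S)/2$. The excess cross-entropy and the squared error are
$$\mathcal L_\nu(Q)=\mathbb E_\nu\,\mathrm{kl}(P\|Q),\qquad \mathcal B_\nu(Q)=\mathbb E_\nu(P-Q)^2.$$
Here $\mathrm{kl}$ is binary relative entropy, taken to be infinite when $Q\notin[0,1]$.

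> **Definition 3.1 (Approximation Rates).**
> $$R_{\rm sig}(d,L)=\sup\inf_{S\in\mathcal H_d}\mathcal L_\nu(\sigma(S)),\qquad R_{\rm lin}(d,L)=\sup\inf_{S\in\mathcal H_d}\mathcal B_\nu\!\left(\tfrac{1+S}2\right).$$
> The suprema range over finite response sets, populations with $L$ levels, and designs. A superscript "ind" restricts them to independent designs.

The embeddings are arbitrary functions of the response. Our lower bounds therefore apply to every encoder and any amount of data.

## 4. Decomposition Inside the Sigmoid

### 4.1. The Exact Rate

> **Theorem 4.1.** For all $d\ge2$ and $L\ge4$,
> $$R_{\rm sig}(d,L)\asymp\min\left\{1,\left(\frac{\log\log L}{\log d}\right)^2\right\}.$$
> The upper bound is attained with $r=0$. The lower bound holds for all score matrices of rank at most $2d+2$, on a panel of $O(\log^2d)$ equally weighted annotators.

The proof is in Appendices B.2–B.4. GPM and HRC thus have the same worst-case rate. Requiring unit-norm embeddings does not change it, since one extra plane in the kernel of $W$ equalizes the norms.

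The lower bound also holds for noisy annotators. It persists when each rating is replaced by a BT model with a suitably scaled reward (Appendix B.4).

### 4.2. Independently Sampled Responses

The hard design in Theorem 4.1 correlates the two responses. Self-play samples them independently, so we treat that case separately.

> **Theorem 4.2.** For all $d\ge2$ and $L\ge4$,
> $$R^{\rm ind}_{\rm sig}(d,L)\ge\exp\!\big(-C\sqrt{\log d}\big).$$

Theorem 4.2 (proved in Appendix B.5) shows that guaranteeing a small excess loss $\varepsilon$ requires $d\ge\exp(c\log^2(1/\varepsilon))$.

## 5. Decomposition of the Probability Margin

### 5.1. Changing the Link

> **Theorem 5.1.** For all $d\ge2$ and $L\ge4$,
> $$R_{\rm lin}(d,L)\asymp\min\{1,\log^2L/d\}.$$
> Moreover, for every population with $L$ levels and every design, some $S\in\mathcal H_d$ with $|S|<1$ satisfies $\mathcal L_\nu((1+S)/2)\le L/(2d)$.

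The proof is in Appendix B.6. For a fixed rating scale, with the same scores and the same loss, changing the link improves the rate from $1/\log^2d$ to $1/d$.

### 5.2. The Spectrum of a Population

For independent pairs, we can drop the restriction on the rating scale. Restrict $\mathcal Y$ to the support of $\mu$, and view $M$ as the operator $f\mapsto\mathbb E_{y'\sim\mu}M(\cdot,y')f(y')$ on $L^2(\mu)$. Write $s_1(M)\ge s_2(M)\ge\cdots$ for its singular values.

> **Theorem 5.2.** For all $n\ge2$ and $L\ge3$,
> $$\sup s_n(M)\asymp\frac{\log\min\{L,n\}}n,$$
> where the supremum ranges over response sets, reference policies, and populations with $L$ levels.

A single ranking of many equally likely responses has singular values of order $1/n$, and their partial sums grow logarithmically. Theorem 5.2 (proved in Appendix B.7) shows that a population can spread a sum of that size evenly over $n$ directions.

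### 5.3. Consequences for Alignment

Let $r(y)=\mathbb E_{y'\sim\mu}M(y,y')$, and define the cyclic remainder
$$M_C(y,y')=M(y,y')-r(y)+r(y').$$
Let $S_d\in\mathcal H_d$ consist of this reward and the $d$ leading planes in the real spectral decomposition of $M_C$. Let $\Pi_\kappa$ be the set of policies with $\chi^2(\pi\|\mu)\le\kappa$. We extend scores and probabilities to policies by expectation.

> **Theorem 5.3.** Let $d\ge2$, $L\ge3$, and $\delta=\log(\min\{L,d\})/d$.
>
> 1. $R^{\rm ind}_{\rm lin}(d,L)\asymp d\delta^2$, and $S_d$ attains this rate.
> 2. For all $\pi,\pi'\in\Pi_\kappa$, we have $|M(\pi,\pi')-S_d(\pi,\pi')|\le C\kappa\delta$. For $\kappa=1$, no score in $\mathcal H_d$ improves this order in the worst case.
> 3. Every Nash policy $\hat\pi$ of the game $S_d$ on $\Pi_\kappa$ satisfies
> $$\max_{\pi\in\Pi_\kappa}P(\pi,\hat\pi)\le\tfrac12+C\kappa\delta.$$

The proof is in Appendix B.8. Since $\delta\le(\log d)/d$, the guarantee covers every mixture of rankings. Part 1 and Pinsker's inequality also give the lower bounds in the middle row of Table 1.

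## 6. Conclusion

On a bounded rating scale, or with independent pairs, a population is well approximated by a reward and polynomially many cyclic planes, provided the decomposition is applied to its probability margin. Applying it to the logit can cost exponentially more.

These are worst-case approximation results, and they do not address estimation or optimization. The cross-entropy lower bounds do not by themselves imply that a policy trained with HRC is exploitable. The exact sigmoid rate for independent pairs remains open, between the bounds of Theorems 4.1 and 4.2.

## References

Alon, N. Voting paradoxes and digraphs realizations. *Adv. Appl. Math.*, 2002.

Alon, N., Lee, T., Shraibman, A., and Vempala, S. The approximate rank of a matrix and its algorithmic applications. *STOC*, 2013.

Balduzzi, D., Tuyls, K., Perolat, J., and Graepel, T. Re-evaluating evaluation. *NeurIPS*, 2018.

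Balduzzi, D., et al. Open-ended learning in symmetric zero-sum games. *ICML*, 2019.

Bradley, R. A. and Terry, M. E. Rank analysis of incomplete block designs: I. *Biometrika*, 1952.

Chen, S. and Joachims, T. Modeling intransitivity in matchup and preference data. *WSDM*, 2016.

Dong, J., Yu, Y., and Poupart, P. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291, 2026.

Fishburn, P. C. Nontransitive measurable utility. *J. Math. Psychol.*, 1982.

Gertner, Y., Ishai, Y., Kushilevitz, E., and Malkin, T. Protecting data privacy in private information retrieval schemes. *JCSS*, 2000.

Huang, Y., Li, X., Zhao, K., and Li, J. Transitivity meets cyclicity: Explicit preference decomposition for dynamic large language model alignment. *ICML*, 2026. arXiv:2605.17342.

Ishai, Y. and Kushilevitz, E. Randomizing polynomials. *FOCS*, 2000.

Jiang, X., Lim, L.-H., Yao, Y., and Ye, Y. Statistical ranking and combinatorial Hodge theory. *Math. Program.*, 2011.

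Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

Lee, T. and Shraibman, A. An approximation algorithm for approximation rank. *CCC*, 2009.

Lee, T. and Zhang, S. Composition theorems in communication complexity. *ICALP*, 2010.

Munos, R., et al. Nash learning from human feedback. *ICML*, 2024.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.

Rajkumar, A. and Agarwal, S. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? *COLT*, 2016.

Rajkumar, A., Veerathu, V., and Mir, A. B. A theory of tournament representations. arXiv:2110.05188, 2021.

Razborov, A. A. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.

Sherstov, A. A. The pattern matrix method. *SIAM J. Comput.*, 2011.

Siththaranjan, A., Laidlaw, C., and Hadfield-Menell, D. Distributional preference learning. *ICLR*, 2024.

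Srinivasan, S. and Yehudayoff, A. The discrepancy of greater-than. Preprint, 2023.

Wu, Y., et al. Self-play preference optimization for language model alignment. *ICLR*, 2025.

Zhang, Y., Zhang, G., Wu, Y., Xu, K., and Gu, Q. Beyond Bradley–Terry models: A general preference model for language model alignment. *ICML*, 2025.

## A. Illustration of the Obstruction

A panel of $k$ five-point raters has a margin matrix of rank at most $5k$, because their individual matrices are averaged. Its logit is the entrywise series $2(M+M^3/3+M^5/5+\cdots)$, whose terms involve ever larger groups of raters.

These terms matter on nearly unanimous comparisons. Going from one dissenting vote to two changes the probability by $1/k$, but changes the logit by about $\log2$. A polynomial in the vote count that tracks the logit throughout needs degree $\Omega(\sqrt k)$. The proofs below construct panels on which each additional degree multiplies the required dimension.

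## B. Proofs of the Theorems

### B.1. Basic Tools

**The loss.** Write $\ell(p,x)=\mathrm{kl}(p\|\sigma(x))$. As a function of $x$, it is convex and 1-Lipschitz, with second derivative $\sigma'(x)\le1/4$. Also,
$$\ell(p,0)\le\log2,\qquad \ell(p,x)\ge\min\{p,1-p\}|x|-\log2.\tag{1}$$
Let $0<p<1$ and $\Delta=|x-\operatorname{logit}p|$. Since $\log\sigma'$ is 1-Lipschitz, integrating twice gives
$$p(1-p)(e^{-\Delta}-1+\Delta)\le\ell(p,x)\le p(1-p)(e^\Delta-1-\Delta).\tag{2}$$

**Factorization.** Let $\gamma(A)$ be the minimum of $\max_y\|f(y)\|\cdot\max_{y'}\|g(y')\|$ over Euclidean factorizations $A(y,y')=\langle f(y),g(y')\rangle$. This is the usual $\gamma_2$ norm. It is submultiplicative under entrywise products and bounds the nuclear norm on $L^2(\mu)$.

Write ratings with $b=\lceil\log_2L\rceil$ bits, and represent each by the indicator vector of its $b$ nonempty prefixes. The sign of a rating difference is the bilinear form that pairs each prefix $w1$ positively with $w0$, and $w0$ negatively with $w1$. Its matrix is a signed permutation. By convexity,
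$$\gamma(M)\le b.\tag{3}$$

**Lemma B.1.** If $A$ is skew-symmetric, there is a random skew-symmetric $S$ of rank at most $2d$ such that $\mathbb ES=A$ and each entry has variance at most $2\gamma(A)^2/d$.

*Proof.* Take an optimal factorization and independent standard Gaussian vectors $Z_1,\dots,Z_d$. The matrix $B(y,y')=d^{-1}\sum_i\langle Z_i,f(y)\rangle\langle Z_i,g(y')\rangle$ has the required mean and variance bound. So does $S=(B-B^\top)/2$. ∎

### B.2. Proof of Theorem 4.1: Upper Bound

**Step 1: Approximating the logit.** For $m\ge1$, define the odd polynomial
$$q_m=4\sum_{j\le m,\ j\text{ odd}}T_j/j,$$
where $T_j$ is the Chebyshev polynomial. We claim that
$$\ell(p,q_m(2p-1))\le C/m^2\qquad(0\le p\le1).\tag{4}$$
By symmetry, assume $2p-1=\cos\theta$ with $0\le\theta\le\pi/2$.

Suppose first that $\sin\theta\ge1/m$. We have
$$\operatorname{logit}p=2\log\cot(\theta/2)=4\sum_{j\text{ odd}}\frac{\cos j\theta}j.$$
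Sums of $\cos j\theta$ over consecutive odd $j$ are at most $1/\sin\theta$ in absolute value. By Abel summation, the truncation error satisfies $\Delta\le4/(m\sin\theta)\le4$. Since $p(1-p)=\sin^2\theta/4$, inequality (2) gives (4).

Suppose instead that $\sin\theta<1/m$. Then $\theta\le\pi/(2m)$, so $x=q_m(\cos\theta)=2\log m+O(1)$. Also $1-p\le m^{-2}$. Hence
$$\ell(p,x)\le e^{-x}+(1-p)\log\big((1-p)e^x\big)\le C/m^2.$$

**Step 2: Reducing the rank.** Apply $q_m$ entrywise to $M$. The Chebyshev recurrence and (3) give $\gamma(T_j(M))\le(3b)^j$, so $\gamma(q_m(M))\le6(3b)^m$.

Apply Lemma B.1 to $q_m(M)$. Unbiasedness and the bound on the second derivative of $\ell$ give
$$\mathbb E\,\mathcal L_\nu(\sigma(S))\le C/m^2+9(3b)^{2m}/d.$$
Take $m=\lfloor\log d/(4\log(3b))\rfloor$. If $m\ge1$, the right side is $O(m^{-2})$. Otherwise use $S=0$. Since $\log(3b)\asymp\log\log L$, the bound follows. ∎

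### B.3. From Low Rank to Low Degree

Both sigmoid lower bounds use the following construction.

A *gadget* consists of a distribution $w$ on a finite product $A\times B$ and a sign matrix $e:A\times B\to\{\pm1\}$. Its *correlation* is
$$\lambda=\max\{\mathbb E_w[e(a,b)f(a)g(b)]:\ \mathbb E_wf^2=\mathbb E_wg^2=1\}\le1.$$
Adjoin bits $t,t'\in\{\pm1\}$, and consider the matrix $\mathbf 1[e(a,b)tt'=1]$ with rows $(a,t)$ and columns $(b,t')$. The gadget has *cost $N$* if this matrix is a sum of $N$ matrices $\mathbf 1[u(\text{row})>u(\text{column})]$, where each $u$ is an $L$-level rating that never ties a row with a column.

With four levels, cost $2|A|$ is always possible. For each row, rate that row 3 and all other rows 1. Rate a column 2 if its entry in that row is one, and 4 otherwise.

**The panel.** Fix a gadget of cost $N\ge4$ and an integer $k\ge1$. The responses are the *rows* $(A\times\{\pm1\})^k$ and a disjoint set of *columns* $(B\times\{\pm1\})^k$. For a row and a column, set
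$$\zeta_i=e(a_i,b_i)t_it_i',\qquad J=\#\{i:\zeta_i=1\}.$$
Use the gadget's $N$ annotators in each coordinate, and one more who prefers all rows to all columns. The row wins with probability
$$p_J=\frac{J+1}{Nk+1}\le\frac12.$$

In the *base distribution*, the pairs $(a_i,b_i)$ are independent with law $w$, and all bits are independent and uniform. Thus $\zeta$ is uniform. Given a distribution $\rho$ on $\{0,\dots,k\}$, let $\nu_\rho$ draw $j\sim\rho$ and then draw from the base distribution conditioned on $J=j$. Let $\nu_\rho^\times$ be the product of the two marginals of $\nu_\rho$.

**Lemma B.2.** Suppose $S$ has rank at most $D$, and $\sigma(S)$ has excess loss at most $\varepsilon\in(0,1]$ under both $\nu_\rho$ and $\nu_\rho^\times$. For each integer $m\ge1$, some polynomial $q$ of degree less than $m$ satisfies
$$\sum_j\rho_j\,\ell(p_j,q(j))\le3\varepsilon+2(Nk+1)D^2\varepsilon^{-2}\lambda^m.$$

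*Proof.* **Step 1: Truncation.** Restrict $S$ to the supports of the marginals. By (1), $\mathbb E_{\nu_\rho^\times}|S|\le R:=2(Nk+1)$.

Give the row space the $L^1$ norm of the column marginal. Auerbach's lemma provides a basis of unit vectors whose coordinate functionals have norm one. Thus $S(x,x')=\sum_if_i(x)g_i(x')$, with at most $D$ terms, $\|g_i\|_1=1$, and $|f_i(x)|\le\|S(x,\cdot)\|_1$.

Keep the rows with $\|S(x,\cdot)\|_1\le R/\varepsilon$ and the columns with $\sum_i|g_i(x')|\le D/\varepsilon$. Set all other entries to zero, including those outside the supports, and call the result $\tilde S$. Then
$$\gamma(\tilde S)\le\Gamma:=RD^2/\varepsilon^2.$$
By Markov's inequality, the discarded rows and the discarded columns each have mass at most $\varepsilon$. By (1), the loss of $\tilde S$ under $\nu_\rho$ is at most $\varepsilon+2\varepsilon\log2\le3\varepsilon$.

**Step 2: Fourier decay.** Write $\tilde S=\langle f(a,t),g(b,t')\rangle$ with $\|f\|,\|g\|\le\sqrt\Gamma$ pointwise. Let $G(\zeta)=\mathbb E[\tilde S\mid\zeta]$ under the base distribution. For $I\subseteq[k]$, put $f_I(a)=\mathbb E_t[f(a,t)\prod_{i\in I}t_i]$, and define $g_I$ likewise. Then
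$$\hat G(I)=\mathbb E_{w^k}\Big[\langle f_I(a),g_I(b)\rangle\prod_{i\in I}e(a_i,b_i)\Big].$$
This bilinear form is a tensor product of $|I|$ forms of norm $\lambda$ and further forms of norm one. Hence $|\hat G(I)|\le\lambda^{|I|}\|f_I\|_2\|g_I\|_2$. By Cauchy–Schwarz and Parseval,
$$\sum_{|I|\ge m}|\hat G(I)|\le\Gamma\lambda^m.$$

**Step 3: Symmetrization.** Average the part of $G$ of degree less than $m$ over all $\zeta$ with $J=j$. The result is a polynomial $q(j)$ of degree less than $m$, and
$$|q(j)-\mathbb E[\tilde S\mid J=j]|\le\Gamma\lambda^m.$$
Convexity and the Lipschitz property of $\ell$ finish the proof. ∎

### B.4. Proof of Theorem 4.1: Lower Bound

**Step 1: A gadget of cost four.** Let $K=\max\{2,\lfloor L/2\rfloor-1\}$ and $A=B=[K]$. Set
$$h(a,b)=\frac1{a-b+1/2},\qquad e=\operatorname{sgn}h,\qquad w\propto|h|.$$
If $K=2$, the cost is four by the general construction in B.3.

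Otherwise use one annotator for each $(t_0,t_0')\in\{\pm1\}^2$. This annotator puts rows with $t\ne t_0$ at the bottom and columns with $t'\ne t_0'$ at the top. The remaining rows and columns are ordered by the values $t_0t_0'(a+1/2)$ and $t_0t_0'b$. This uses $2K+2\le L$ levels and again gives cost four.

Hilbert's inequality says that the matrix $h$ has operator norm at most $\pi$. Every row and column sum of $|h|$ is at least $c\log K$. Thus $\lambda\le C/\log K$.

Moreover, $\lambda<1$ for each $K$. Equality in Cauchy–Schwarz would force $e$ to have rank one, but $e(1,1)e(1,2)e(2,1)e(2,2)=-1$. Together these facts give
$$\lambda\le C/\log L,\qquad \log(1/\lambda)\ge c\log\log L.\tag{5}$$

**Step 2: Low-degree polynomials fail.** We use the Ehlich–Zeller and Rivlin–Cheney bound, as stated by Nisan & Szegedy (1994). If a polynomial lies in $[-1,1]$ at $0,1,\dots,n$ and its derivative has magnitude at least $a$ somewhere in $[0,n]$, then its degree is at least $\sqrt{an/(a+2)}$.

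Let $k\ge10$, and write $\theta_j=\operatorname{logit}p_j=\log\frac{j+1}{4k-j}$. For $0\le j<k$,
$$0\le\theta_{j+1}-\theta_j-\log\frac{j+2}{j+1}\le\frac1{3k}.$$
Suppose $|q(j)-\theta_j|\le1/50$ for all $j\in\{0,\dots,k\}$. The polynomial $\tilde q(x)=q(x+1)-q(x)$ then lies in $[-1,1]$ at $0,\dots,k-1$, and
$$\tilde q(0)-\tilde q(1)\ge\log\tfrac43-\tfrac1{30}-\tfrac4{50}>\tfrac16.$$
Therefore $\deg q\ge\sqrt{(k-1)/13}\ge\sqrt k/4$.

By (2), every polynomial of degree less than $m=\lceil\sqrt k/4\rceil$ has $\max_j\ell(p_j,q(j))\ge c_0/k$, for an absolute $c_0\in(0,1]$. The average loss is convex in $q$ and linear in $\rho$, which ranges over a compact simplex. The minimax theorem therefore gives one distribution $\rho$ with
$$\sum_j\rho_j\,\ell(p_j,q(j))\ge c_0/k\qquad\text{whenever }\deg q<m.\tag{6}$$

**Step 3: Choosing the panel size.** Use the design $\nu=(\nu_\rho+\nu_\rho^\times)/2$. Set $D=2d+2$ and $\varepsilon=c_0/(4k)$. If a score of rank at most $D$ has loss at most $\varepsilon/2$, then Lemma B.2 and (6) imply
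$$1\le Ck^4D^2\lambda^{\sqrt k/4}.$$
By (5), this is false for $k=\lceil C'(1+\log d/\log\log L)^2\rceil$ with $C'$ large. Indeed, one factor $\lambda^{\sqrt k/8}$ absorbs $Ck^4$, and the other absorbs $D^2$. Every such score therefore has loss greater than $c_0/(8k)$, on a panel of $4k+1$ annotators. ∎

**BT annotators.** Replace each rating $u$ by a BT model with reward $(3\log k)u$. On row–column pairs, $P$ changes by at most $k^{-3}$. By (1), a score with loss at most one has $\mathbb E_\nu|S|=O(k)$, so its loss changes by $O(k^{-2})$. The lower bound survives when $C'$ is large.

### B.5. Proof of Theorem 4.2

Let $k$ be odd. Take $e$ to be a $2^k\times2^k$ Hadamard matrix and $w$ to be uniform. Then $\lambda=2^{-k/2}$, and the cost is $N=2^{k+1}$ with four levels. If $\rho=\operatorname{Bin}(k,1/2)$, both $\nu_\rho$ and $\nu_\rho^\times$ are uniform on row–column pairs.

Put $\theta(x)=\log(x+1)-\log(Nk-x)$, so that $\theta(j)=\operatorname{logit}p_j$. Since $k$ is odd, on $[0,k]$ we have
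$$\theta^{(k)}(x)\ge\frac{(k-1)!}{(k+1)^k}\ge\frac{e^{-k}}k.$$
The $k$-th finite difference of $\theta$ at zero obeys the same bound. That difference vanishes for every polynomial $q$ of degree less than $k$. Hence
$$\mathbb E_\rho|q(J)-\theta(J)|\ge\big|\mathbb E_\rho(-1)^J(q(J)-\theta(J))\big|\ge(2e)^{-k}/k.$$
Now $p_j(1-p_j)\ge1/(2Nk+2)$. By (2) and Jensen's inequality,
$$\sum_j\rho_j\,\ell(p_j,q(j))\ge\eta:=e^{-C_1k}.$$

Suppose a score in $\mathcal H_d$ has loss at most $\eta/4$ on uniform row–column pairs. Lemma B.2 with $m=k$ gives $1\le e^{Ck}(2d+2)^22^{-k^2/2}$. This fails when $k$ is the least odd integer above $C'\sqrt{\log d}$, for $C'$ large.

Finally, let $\mu$ be uniform on all responses. An independent pair consists of a row followed by a column with probability $1/4$. The loss under $\mu\times\mu$ is therefore at least $\eta/16$. ∎

### B.6. Proof of Theorem 5.1

**Upper bounds.** The squared-error bound follows from (3) and Lemma B.1, or from the choice $S=0$.

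For cross-entropy, sample $m=\lfloor2d/L\rfloor$ annotators, and let $S$ be the sum of their margin matrices divided by $m+2$. Each summand has rank at most $L$, so $S\in\mathcal H_d$.

For a fixed pair, let $X\sim\operatorname{Bin}(m,P)$ count the votes after ties are broken, and put $Q=(X+1)/(m+2)$. The prediction $(1+S)/2$ is the conditional mean of $Q$ given the annotators. We have $\mathbb E[P/(X+1)]\le1/(m+1)$, and likewise for $1-P$ and $m-X$. By convexity, the expected loss is at most
$$\mathbb E\,\mathrm{kl}(P\|Q)\le\mathbb E\left[\frac{P^2}Q+\frac{(1-P)^2}{1-Q}\right]-1\le\frac1{m+1}\le\frac L{2d}.$$
Averaging over $\nu$ shows that some sample attains this bound.

**Lower bound.** Use the gadget of B.4. Put $D=2d+3$, and let $n\ge1$ be the least power of four exceeding $9\lambda^2D$.

On the binary vector space of size $n$, let $\phi(x)=(-1)^{x_1x_2+x_3x_4+\cdots}$. Its expansion in characters is $\phi=n^{-1/2}\sum_r\epsilon_r\chi_r$, with $\epsilon_r=\pm1$.

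Take rows $(a,x)$ and columns $(b,x')$ as responses. An annotator draws a uniform $r$, sets $t=\epsilon_r\chi_r(x)$ and $t'=\chi_r(x')$, and uses one of the gadget's four ratings at random. On row–column pairs,
$$P=(1+U)/8,\qquad U=n^{-1/2}e(a,b)\phi(x+x').$$
Let $\nu_1$ draw $(a,b)\sim w$ and independent uniform $x,x'$. Let $\nu_2$ be the product of its marginals, and set $\nu=(\nu_1+\nu_2)/2$.

Suppose a linear-link prediction $Q$ has $\mathcal B_\nu(Q)\le1/(512n)$. Then $V=8Q-1$ has rank at most $D$ and is within $1/(2\sqrt n)$ of $U$ in both $L^2(\nu_1)$ and $L^2(\nu_2)$. Its nuclear norm with respect to the marginals is thus at most $3\sqrt D/(2\sqrt n)$.

The form $(f,g)\mapsto\mathbb E_{\nu_1}[fg\operatorname{sgn}U]$ has norm $\lambda/\sqrt n$. Therefore
$$\frac1{2\sqrt n}\le\mathbb E_{\nu_1}[V\operatorname{sgn}U]\le\frac\lambda{\sqrt n}\cdot\frac{3\sqrt D}{2\sqrt n}.$$
This contradicts $n>9\lambda^2D$. By (5), the error is at least $c\min\{1,\log^2L/d\}$. ∎

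### B.7. Proof of Theorem 5.2

**Upper bound.** If $L\le n$, the nuclear-norm bound from (3) suffices. Suppose $L>n$. For each annotator, assign to $y$ the quantile
$$\mu\{u<u(y)\}+\tfrac12\mu\{u=u(y)\},$$
and group the quantiles into $n$ equal intervals. This gives a population with $n$ levels and margin $M'$.

An interval containing at least two original levels has total mass at most $2/n$. Thus each annotator's comparison changes with probability at most $2/n$, and it can only change to a tie. By Jensen's inequality, $\|M-M'\|_{\rm HS}^2\le2/n$. For $j=\lceil n/2\rceil$,
$$s_n(M)\le s_j(M')+s_j(M-M')\le\frac{\lceil\log_2n\rceil}j+\sqrt{\frac2{nj}}\le\frac{C\log n}n.$$

**Lower bound.** We mix lexicographic rankings whose Fourier mass is spread almost evenly.

**Step 1: The population.** Let $\mathcal Y=\mathbb F_3^{1+\Lambda}$ with uniform $\mu$. An annotator draws a random linear map $R:\mathbb F_3^{1+k}\to\mathbb F_3^{1+\Lambda}$, specified below, and a uniform shift. The annotator orders responses lexicographically by $R^\top y$ plus the shift, with coordinate zero most significant. This uses at most $3^{k+1}$ levels.

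Identify $\mathbb F_3$ with $\{0,1,-1\}$, and put $x=R^\top(y-y')$. Averaged over the shift, the comparison sign is one third of the first nonzero coordinate of $x$, and is zero if $x=0$. With $\omega=e^{2\pi\mathrm i/3}$,
$$\mathbf 1[x_0=\dots=x_{j-1}=0]\,x_j=\frac{3^{-j}}{\mathrm i\sqrt3}\sum_{z:\ z_j\ne0,\ z_{>j}=0}z_j\,\omega^{z\cdot x}.$$
Let $j(z)$ be the last nonzero index of $z$. The characters of $\mathcal Y$ diagonalize $M$, and its singular values are $|F(\xi)|/(3\sqrt3)$, where
$$F(\xi)=\sum_{z\ne0}3^{-j(z)}z_{j(z)}\Pr(Rz=\xi).\tag{7}$$

**Step 2: The random map.** Let $k$ be a power of two. The first coordinate of $Rz$ is $z_0$, and the remaining coordinates are divided into *blocks*.

Each block has a length and an associated subspace of $\mathbb F_3^{1+k}$. Given the subspaces, the blocks are independent uniformly random linear maps that vanish on their subspaces. We say that $z$ *activates* a block if it lies in the block's subspace. Active blocks output zero, and all other blocks output independent uniform strings. There are three kinds.

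- *Leaf blocks.* For each $j\in[k]$ and $\epsilon=\pm1$, there is a block of length 5 with subspace $\{z_{>j}=0,\ z_j=\epsilon z_0\}$.
- *Interval blocks.* For each dyadic interval $I\subseteq[k]$ of length $2^h\ge2$, draw $t_h=h+4$ independent uniform linear forms $a_{I,1},\dots,a_{I,t_h}$ in the coordinates $z_I$. For each $i\le t_h$ and $\epsilon=\pm1$, there is a block of length $t_h+i$ with subspace
$$\{z_{>\max I}=0,\quad a_{I,1}(z)=\dots=a_{I,i-1}(z)=0,\quad a_{I,i}(z)=\epsilon z_0\}.$$
- *Padding.* There is one block of adjustable length with subspace $\{0\}$.

Without padding, the total length is at most $10k+\sum_{h\ge1}(k/2^h)\,4t_h^2=O(k)$.

**Step 3: Equal point masses.** Fix $z$ with $z_0=1$ and $j(z)=j\ge1$. It activates exactly one leaf block, namely $(j,z_j)$. It activates no block of an interval that misses $j$.

For an interval containing $j$, the values $a_{I,i}(z)$ are independent and uniform. At most one of its blocks is active. Block $(i,\epsilon)$ is active with probability $3^{-i}$, and none is active with probability $3^{-t_h}$. Different intervals are independent.

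In particular, the law of $Rz$ depends only on $(j,z_j)$. Choose $(j,\epsilon)$ uniformly from $[k]\times\{\pm1\}$, and let $(1,\Xi)$ have the corresponding law. Each pair $(j,\epsilon)$ carries total weight $1/3$ in (7). The remaining vector $z=(1,0,\dots,0)$ activates nothing. Hence
$$F(1,\xi)=3^{-\Lambda}+\frac{2k}3\,\mathbb E\big[\epsilon\,\mathbf 1(\Xi=\xi)\big].\tag{8}$$

A *path* $T$ consists of a leaf block $(j,\epsilon)$ and one block from each dyadic interval of length at least two containing $j$. Let $\Sigma_T$ be the set of strings that vanish on these blocks. The active blocks fail to form a path with probability at most $\sum_h3^{-t_h}<0.01$.

Suppose $T$ uses index $i_h$ at height $h$. For each $\xi\in\Sigma_T$, the probability that $T$ is the active path and $\Xi=\xi$ is
$$\frac1{2k}\prod_h3^{-i_h}\cdot3^{5+\sum_h(t_h+i_h)-\Lambda}=\frac{3^{5+\sum_ht_h-\Lambda}}{2k}=:v.$$
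This value depends on neither $T$ nor $\xi$.

**Step 4: Little cancellation.** Given that $T$ is the active path, $\Xi$ lies in $\Sigma_{T'}$ with probability $3^{-\operatorname{length}(T'\setminus T)}$.

Sum this over $T'$ by choosing its blocks from the root downward. At each height there are at most two available intervals, and at most one available block belongs to $T$. The other blocks contribute at most $2\cdot3^{-t_h}$ at height $h$, and at most $4\cdot3^{-5}$ at the leaves. The expected number of paths $T'\ne T$ with $\Xi\in\Sigma_{T'}$ is therefore at most
$$(1+4\cdot3^{-5})\prod_{h\ge1}(1+2\cdot3^{-t_h})-1<0.03.$$

It follows that at least $0.96/v$ strings lie in exactly one set $\Sigma_T$. At each of them, the outcomes with an active path contribute exactly $\pm v$ to the expectation in (8). The other outcomes have total mass below $0.01$, so they contribute more than $v/2$ in absolute value at no more than $0.02/v$ strings. Finally, $3^{-\Lambda}\le2kv/243$. Thus
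$$|F|\ge kv/4\quad\text{at no fewer than }0.9/v\text{ frequencies}.\tag{9}$$

**Step 5: Parameters.** Without padding, $1/v\le e^{Ck}$. Choose the largest power of two $k$ such that $3^{k+1}\le L$ and $e^{Ck}\le n$. Then $k\ge c\log\min\{L,n\}$.

Each padding coordinate divides $v$ by three, so we can arrange $n\le0.9/v<3n$. Now (9) gives $s_n(M)\ge ck/n$.

If no such $k$ exists, then $\min\{L,n\}$ is bounded. In that case take $k=0$ and only the padding block, with $n\le3^\Lambda<3n$. This uses three levels and gives $F(1,\xi)=3^{-\Lambda}$ for every $\xi$. Hence $s_n(M)\ge c/n$. ∎

### B.8. Proof of Theorem 5.3

**Upper bounds.** Let $H$ be the orthogonal projection onto the mean-zero functions in $L^2(\mu)$. Then $M_C=HMH$, so $s_n(M_C)\le s_n(M)$. The residual $E=M-S_d$ annihilates constants on both sides. By Theorem 5.2,
$$\|E\|_{\rm op}\le s_{2d+1}(M)\le C\delta,\qquad \|E\|_{\rm HS}^2\le\sum_{n>2d}s_n(M)^2\le Cd\delta^2.$$
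This proves the upper bound in part 1. For $\pi,\pi'\in\Pi_\kappa$,
$$|E(\pi,\pi')|=\big|\langle\pi/\mu-1,\ E(\pi'/\mu-1)\rangle\big|\le C\kappa\delta,$$
which is the upper bound in part 2. The game $S_d$ is skew-symmetric, so its Nash policies satisfy $S_d(\pi,\hat\pi)\le0$ for all $\pi\in\Pi_\kappa$. Part 3 follows.

**Lower bounds.** By Theorem 5.2, choose a population with $s_{4d+4}(M)\ge c\delta$. For any $S\in\mathcal H_d$, the Eckart–Young theorem gives
$$\|M-S\|_{\rm HS}^2\ge(2d+2)c^2\delta^2.$$
This completes part 1.

The matrix $H(M-S)H$ differs from $M$ by a matrix of rank at most $2d+2$. Hence there are mean-zero unit functions $f,g$ with $\langle f,(M-S)g\rangle\ge c\delta$.

Let $f_+$ and $f_-$ be the positive and negative parts of $f$. The functions $1+f_\pm-\mathbb Ef_\pm$ are densities of policies in $\Pi_1$, and their difference is $f$. The same holds for $g$. One of the four resulting pairs of policies has error at least $c\delta/4$, which completes part 2. ∎
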